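# On mean–risk models consistent with stochastic dominance of arbitrary degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ogryczak and Ruszczyński proved that the mean minus the $k$th central semideviation is consistent with stochastic dominance of degree $k+1$. For every integer $k\ge1$ we determine all law-invariant, shift-invariant risk terms that can replace the semideviation. For bounded outcomes, a mean–risk functional is consistent if and only if it is monotone and its restrictions to equally likely scenarios satisfy two explicit differential inequalities almost everywhere. Neither convexity nor smoothness is assumed. For risk terms continuous on $\mathcal L_p$, $k\le p<\infty$, the criterion holds on that space. We also prove a converse of the semideviation theorem: every consistent, positively homogeneous risk term on $\mathcal L_k$ that does not vanish on all bounded outcomes lies between two positive multiples of the $k$th semideviation.

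**Key words.** decisions under risk – stochastic dominance – mean–risk models – semideviation – majorization

## 1. Introduction

A decision maker who ranks random outcomes by a single number would like to know that this number never favors a stochastically dominated outcome. In the *mean–risk* approach the number is

$$U(X)=\mu_X-\alpha\,r(X),\tag{1}$$

where $\mu_X=\mathbb EX$, $r(X)$ measures dispersion, and $\alpha>0$ is a trade-off coefficient. Whether the guarantee holds depends on $r$, on $\alpha$, and on the degree of dominance.

The basic result is due to Ogryczak and Ruszczyński [14]. For the central semideviation $\bar\delta_X^{(k)}=\|(\mu_X-X)_+\|_k$, where $z_+=\max(0,z)$, they showed that dominance of degree $k+1$ has the following consequence:

$$X\succeq_{(k+1)}Y\quad\Rightarrow\quad\mu_X-\bar\delta_X^{(k)}\ge\mu_Y-\bar\delta_Y^{(k)}.\tag{2}$$

This gives one consistent model for each degree.

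The second degree has since become well understood. Under mild regularity, law-invariant convex risk measures are consistent with it [1], and the coherent ones have Kusuoka's representation [10]. Mao and Wang [12] described all monetary risk measures consistent with this degree, and Han, Wang and Wu [8] treated general mean–deviation models.

For higher degrees there are results on particular families: semi-skewness [7], higher moment risk measures [9, 15], and rank-dependent utilities [17]. There is also the method of local utility functions, due to Machina [11] and developed by Cerreia-Vioglio, Maccheroni and Marinacci [4], which requires differentiability with respect to the distribution. Descriptions of higher degree dominance by transfers appear in [6, 16].

Our aim is to replace (2) by a necessary and sufficient condition on $r$. Let $r$ depend only on the distribution and be unaffected by adding a constant. Write $r_n(x)$ for its value on $n$ equally likely outcomes $x_1,\dots,x_n$. We shall show that, for bounded outcomes, (1) is consistent with degree $k+1$ exactly when it is monotone and

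$$\sum_{i=1}^{j+1}\frac{\partial_i r_n(x)}{\prod_{l\le j+1,\ l\ne i}(x_l-x_i)}\le0\qquad\text{for }j=1\text{ and }j=k,\tag{3}$$

for all $n>j$ and almost all $x$. It follows that raising the degree either excludes a model altogether or leaves its range of admissible trade-offs unchanged.

For $j=1$, (3) is the Schur–Ostrowski condition [13]. The closest earlier result is Brady's [2, Corollary 6.3], which uses the case $j=2$ to compare vectors of fixed length with equal means and variances. His proof moves three coordinates at a time, and he points out that the analogous procedure fails at the next degree. We avoid this obstacle by letting the number of scenarios grow.

We shall also show that the semideviation in (2) is essentially forced. Every consistent, positively homogeneous risk term that does not vanish on all bounded outcomes is bounded below by a positive multiple of $\bar\delta^{(k)}$. The best multiple is determined by two-point distributions. On $\mathcal L_k$, the space used in [14], a reverse bound holds too.

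Section 2 collects properties of stochastic dominance, and Sect. 3 contains the criterion. In Sect. 4 we recover (2) and prove its converse. Section 5 describes convex, positively homogeneous models up to constant factors, and Sect. 6 concerns efficiency.

## 2. Stochastic dominance

Only distributions matter here, so we take $\Omega=(0,1)$ with Lebesgue measure. The quantile function $q_X$ is then a random variable distributed as $X$. A vector $x\in\mathbb R^n$ is identified with the step function equal to $x_i$ on $((i-1)/n,i/n]$. Throughout, $k\ge1$ is an integer.

Let $F_X^{(1)}=F_X$ be the distribution function of $X$, and let $F_X^{(j+1)}(\eta)=\int_{-\infty}^\eta F_X^{(j)}(\xi)\,d\xi$. For $X\in\mathcal L_k$ put

$$G_X(\eta)=\|(\eta-X)_+\|_k=\big(k!\,F_X^{(k+1)}(\eta)\big)^{1/k};$$

the second equality is [14, Proposition 1]. The relation $X\succeq_{(k+1)}Y$ means that $G_X\le G_Y$ on $\mathbb R$. It follows from dominance of any lower degree, and it implies $\mu_X\ge\mu_Y$ [5]. The function $G_X$ is convex, nondecreasing and $1$-Lipschitz. Moreover,

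$$G_X(\eta)\ge\eta-\mu_X,\qquad|G_X-G_Z|\le\|X-Z\|_k.\tag{4}$$

Small errors in $G_X$ can be absorbed by a shift.

**Proposition 1.** *Let $X,Z\in\mathcal L_k$, $a=\operatorname{ess\,inf}X>-\infty$ and $\theta>0$. Then $d=G_X(a+\theta)$ is positive, and*

(i) *if $G_Z\ge G_X-d$, then $X+\theta\succeq_{(k+1)}Z$;*

(ii) *if $G_Z\le G_X+d$ and $Z\ge a$, then $Z\succeq_{(k+1)}X-\theta$.*

*Proof.* We have $d>0$ because $\mathbb P\{X<a+\theta\}>0$. Since $G_X(a)=0$, convexity gives $G_X(\eta+\theta)\ge G_X(\eta)+d$ for $\eta\ge a$. This yields the inequality required in (i) for $\eta\ge a+\theta$, and the one required in (ii) for $\eta\ge a$. For the remaining $\eta$ we have $G_{X+\theta}(\eta)=0$ and $G_Z(\eta)=0$, respectively. □

The next fact is a form of the classical utility characterization of dominance.

**Proposition 2.** *Let $X,Y\ge0$ be bounded, with $X\succeq_{(k+1)}Y$. If $f\ge0$ is smooth and bounded on $[0,\infty)$ and $(-1)^kf^{(k)}\ge0$, then $\int_0^\infty f\,(F_Y-F_X)\,d\xi\ge0$.*

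*Proof.* Put $f_j=(-1)^jf^{(j)}$. If $j\ge1$ and $f_{j+1}\ge0$, then $f_j$ is nonincreasing. Its limit at infinity is zero because $f$ is bounded, so $f_j(\xi)=\int_\xi^\infty f_{j+1}\ge0$. Downward induction and Tonelli's theorem give

$$f(\xi)=f(\infty)+\int_\xi^\infty\frac{(\eta-\xi)^{k-1}}{(k-1)!}f_k(\eta)\,d\eta .$$

The integral in question therefore equals

$$f(\infty)(\mu_X-\mu_Y)+\int_0^\infty f_k\,\big(F_Y^{(k+1)}-F_X^{(k+1)}\big)\,d\eta\ge0.\qquad\square$$

For a set $I$ of $j+1\ge2$ indices, distinct numbers $x_i$ and arbitrary numbers $g_i$, $i\in I$, write

$$\Delta_I(x;g)=\sum_{i\in I}\frac{g_i}{\prod_{l\in I\setminus\{i\}}(x_l-x_i)}.$$

If $g_i=f(x_i)$, this is $(-1)^j$ times the $j$th divided difference of $f$. It vanishes for polynomials of degree less than $j$. For smooth $f$, it is nonnegative for all nodes if and only if $(-1)^jf^{(j)}\ge0$.

**Definition 1.** Let $y\in\mathbb R^n$ have distinct coordinates $y_i$, $i\in I$, where $|I|=j+1$, and let $P(\xi)=\prod_{i\in I}(\xi-y_i)$. Suppose that $P-(-1)^jt$ has $j+1$ distinct real roots for every $t\in[0,T]$. Let $x_i(t)$ be the root starting at $y_i$ for $i\in I$, and let $x_i(t)=y_i$ otherwise. The passage from $y$ to $x(T)$ is an *exchange of order $j$*.

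An exchange of order one moves two outcomes toward each other. An example of order two is $(1,5,6)\to(2,3,7)$. These moves and the following property are known; see [2, Corollary 4.1 and Lemma 5.1].

**Proposition 3.** *An exchange of order $j$ preserves the first $j$ moments, and $x(T)\succeq_{(j+1)}y$.*

*Proof.* Differentiation of $P(x_i(t))=(-1)^jt$ gives

$$\dot x_i=\prod_{l\in I\setminus\{i\}}(x_l-x_i)^{-1},\qquad i\in I.\tag{5}$$

Hence $\frac d{dt}\sum_iu(x_i)=\Delta_I(x;u'(x))$ for smooth $u$. This is zero for polynomials of degree at most $j$, and nonnegative if $(-1)^ju^{(j+1)}\ge0$. Apply the latter fact to mollifications of $u(\xi)=-(\eta-\xi)_+^j$ and pass to the limit. □

## 3. Necessary and sufficient conditions for consistency

**Definition 2.** A *risk term* on $\mathcal L_p$ is a real functional $r$ that depends only on the distribution and satisfies $r(X+c)=r(X)$ for $c\in\mathbb R$. For $\alpha>0$ and $k\le p\le\infty$, it is *$\alpha$-consistent with degree $k+1$* if the functional (1) satisfies $U(X)\ge U(Y)$ whenever $X,Y\in\mathcal L_p$ and $X\succeq_{(k+1)}Y$.

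This is the notion of consistency introduced in [14]. We call $U$ *monotone* if $X\ge Y$ implies $U(X)\ge U(Y)$. Let $r_n$ and $U_n$ be the restrictions of $r$ and $U$ to $\mathbb R^n$.

Since $U(X+c)=U(X)+c$, a monotone $U$ is $1$-Lipschitz in the supremum norm. By Rademacher's theorem, $U_n$ and $r_n$ are then differentiable almost everywhere, and the following condition makes sense:

$$\Delta_I(x;\nabla r_n(x))\le0\quad\text{for all }n>j,\text{ all }|I|=j+1,\text{ and almost all }x\in\mathbb R^n.\tag{D$_j$}$$

As $r_n$ is symmetric, this is the inequality in (3).

In the next two lemmas we assume that $r$ is a risk term on $\mathcal L_\infty$, that $U$ is monotone, and that (D$_1$) and (D$_k$) hold.

**Lemma 1.** *Let $x:[0,1]\to\mathbb R^n$ be continuously differentiable, with $x_1(t)<\dots<x_n(t)$, and let $\varepsilon>0$. Then there exist $w\in(0,\varepsilon)^n$, $\tau\in[0,1]$ and $g\in\mathbb R^n$ such that $z=x(\tau)+w$ has strictly increasing coordinates,*

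$$U_n(x(1)+w)-U_n(x(0)+w)\ge\frac1n\sum_ig_i\dot x_i(\tau),\tag{6}$$

*and*

$$g_1\ge\dots\ge g_n\ge0,\qquad\frac1n\sum_ig_i=1,\qquad\Delta_I(z;g)\ge0\ \text{ for }|I|=k+1.\tag{7}$$

*Proof.* Decrease $\varepsilon$ so that adding $w$ preserves the order of the coordinates along the curve. Let $E$ be the set of points with distinct coordinates at which $r_n$ is differentiable and the inequalities in (D$_1$) and (D$_k$) hold. Its complement is null. By Fubini's theorem we can choose $w$ so that $x(t)+w\in E$ for almost all $t$.

The function $t\mapsto U_n(x(t)+w)$ is Lipschitz, so the left side of (6) equals $\int_0^1\nabla U_n(x(t)+w)\cdot\dot x(t)\,dt$. Choose $\tau$ with $z\in E$ at which the integrand does not exceed the integral, and put

$$g_i=n\,\partial_iU_n(z)=1-\alpha n\,\partial_ir_n(z).$$

Monotonicity gives $g_i\ge0$, and $U(X+c)=U(X)+c$ gives $\sum_ig_i=n$. The rest of (7) follows from (D$_1$) and (D$_k$), because $\Delta_I$ vanishes on constants. □

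The second lemma is essentially the Schur–Ostrowski theorem.

**Lemma 2.** *If $X,Y\in\mathcal L_\infty$ and $X\succeq_{(2)}Y$, then $U(X)\ge U(Y)$.*

*Proof.* First let $x\succeq_{(2)}y$ be nondecreasing vectors in $\mathbb R^n$. The identity

$$\sum_{i\le m}x_i=\max_\eta\Big\{m\eta-\sum_{i\le n}(\eta-x_i)_+\Big\}$$

shows that all partial sums of $x-y$ are nonnegative. Apply Lemma 1 to the curve with coordinates $(1-t)y_i+tx_i+i\varepsilon$. By (7) and summation by parts, the right side of (6) is nonnegative. Letting $\varepsilon\downarrow0$ gives $U_n(x)\ge U_n(y)$.

In general, on each interval $((i-1)/n,i/n]$ let $X_n$ be the infimum of $q_X$ and $Y_n$ the supremum of $q_Y$. These step functions converge in $\mathcal L_1$ to $q_X$ and $q_Y$. Fix $\theta>0$. For large $n$, Proposition 1 and (4), with $k=1$, give

$$X_n+2\theta\succeq_{(2)}X+\theta\succeq_{(2)}Y+\theta\succeq_{(2)}Y_n .$$

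Hence $U(X)+2\theta\ge U(X_n)+2\theta\ge U(Y_n)\ge U(Y)$. Let $\theta\downarrow0$. □

We can now prove the main result.

**Theorem 1.** *Let $k\ge1$, $\alpha>0$, and let $r$ be a risk term on $\mathcal L_\infty$. The following are equivalent:*

(a) *$r$ is $\alpha$-consistent with degree $k+1$;*

(b) *$\mu-\alpha r$ is monotone, and no exchange of order $1$ or $k$ increases $r$;*

(c) *$\mu-\alpha r$ is monotone, and* (D$_1$) *and* (D$_k$) *hold.*

*If $r$ is the restriction of a continuous risk term on $\mathcal L_p$, where $k\le p<\infty$, these conditions are also equivalent to $\alpha$-consistency with degree $k+1$ on $\mathcal L_p$.*

*Proof.* Proposition 3 shows that (a) implies (b). Differentiating $r_n$ along an exchange at $t=0$ and using (5), we see that (b) implies (c).

Assume (c), and let $X\succeq_{(k+1)}Y$ be bounded. After a common shift, $\operatorname{ess\,inf}Y=0$. Then $G_X(0)\le G_Y(0)=0$, so $X\ge0$. Fix $\theta>0$. By Lemma 2 and Proposition 1 with $k=1$, there is $d>0$ such that, for bounded $Z\ge0$,

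$$\begin{aligned}\|Z-q_X\|_1\le d&\ \Rightarrow\ U(Z)\le U(X)+\theta,\\ \|Z-q_Y\|_1\le d&\ \Rightarrow\ U(Z)\ge U(Y)-\theta.\end{aligned}\tag{8}$$

As in Machina's method [11], we shall join two distributions by mixtures. A limit of finite-dimensional gradients will take the place of the derivative that his method assumes.

*Step 1: the path.* Let $V$ be independent of $X$ and $Y$, with a smooth density supported in $[1,2]$. For $0<\varepsilon<1$ and $\xi>0$ put

$$\begin{aligned}H_0(\xi)&=(1-\varepsilon)\,\mathbb P\{Y+\varepsilon V\le\xi\}+\varepsilon(1-e^{-\xi}),\\ H_1(\xi)&=(1-\varepsilon)\,\mathbb P\{X+\varepsilon V\le\xi\}+\varepsilon(1-e^{-\xi}).\end{aligned}$$

Each $H_t=(1-t)H_0+tH_1$, $t\in[0,1]$, maps $(0,\infty)$ smoothly onto $(0,1)$ and has a positive derivative. Let $q_t$ be its inverse. We have $\|q_0-q_Y\|_1=\int_0^\infty|H_0-F_Y|\,d\xi\to0$ as $\varepsilon\downarrow0$, and likewise $\|q_1-q_X\|_1\to0$. Fix $\varepsilon$ so that both distances are less than $d$.

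Let $D=H_0-H_1$. By the implicit function theorem,

$$v(t,u):=\frac{\partial q_t(u)}{\partial t}=\frac{D(q_t(u))}{H_t'(q_t(u))}.$$

The function $D$ vanishes outside some interval $[\varepsilon,M]$, and $H_t(\varepsilon)$ and $H_t(M)$ do not depend on $t$. Thus $v$ is continuous and has compact support in $[0,1]\times(0,1)$.

*Step 2: discretization.* Let $m_n(u)$ be the midpoint of the interval $((i-1)/n,i/n]$ containing $u$. Consider the curve $x^n(t)=q_t\circ m_n$ in $\mathbb R^n$. Lemma 1 provides $w^n\in(0,1/n)^n$, $\tau_n$, $z^n$ and $g^n$.

Since $0\le q_t(m_n(u))\le q_t((1+u)/2)$, dominated convergence gives $x^n(t)+w^n\to q_t$ in $\mathcal L_1$ for $t=0,1$. For large $n$, (6) and (8) therefore yield

$$U(X)-U(Y)+2\theta\ge\int_0^1g^n(u)\,v(\tau_n,m_n(u))\,du.\tag{9}$$

*Step 3: the limit.* By (7), the step functions $g^n$ are nonincreasing and $0\le g^n(u)\le1/u$. Helly's selection theorem gives a subsequence along which $\tau_n\to\tau$ and $g^n(u)\to g(u)$ for every $u\in(0,1)$. Along it, $z^n(u)\to q_\tau(u)$ for every $u$.

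Put $f=g\circ H_\tau$, a nonnegative nonincreasing function on $(0,\infty)$. Any $k+1$ distinct points of $(0,1)$ lie in different intervals of the $n$th partition when $n$ is large. We may thus pass to the limit in (7) and obtain

$$\Delta_I(\xi;f(\xi))\ge0\quad\text{for any }k+1\text{ distinct positive nodes }\xi_i.\tag{10}$$

For large $n$ the integrands in (9) vanish on a fixed neighborhood of zero, so they are uniformly bounded. Dominated convergence and the substitution $u=H_\tau(\xi)$ give

$$U(X)-U(Y)+2\theta\ge\int_0^\infty fD\,d\xi=(1-\varepsilon)\int_0^\infty\bar f\,(F_Y-F_X)\,d\xi,$$

where $\bar f(\xi)=\mathbb Ef(\xi+\varepsilon V)$. The function $\bar f$ is smooth on $[0,\infty)$, and $0\le\bar f\le f(\varepsilon)$. It inherits (10), so $(-1)^k\bar f^{(k)}\ge0$. By Proposition 2 the last integral is nonnegative. Letting $\theta\downarrow0$ proves (a).

*Step 4: unbounded outcomes.* Consistency on $\mathcal L_p$ clearly implies (a). Conversely, assume (a) and continuity, and let $X\succeq_{(k+1)}Y$ in $\mathcal L_p$. Let $X_m$ and $Y_m$ be the conditional expectations on the $m$th dyadic partition. They are bounded and converge in $\mathcal L_p$ to $X$ and $Y$. By Jensen's inequality and (4),

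$$G_{X_m}\le G_X\le G_Y\le G_{Y_l}+\|Y_l-Y\|_k .$$

For fixed $m$ and $\theta>0$, Proposition 1(i) gives $X_m+\theta\succeq_{(k+1)}Y_l$ for large $l$. Hence $U(X_m)+\theta\ge U(Y_l)$. Let $l\to\infty$, then $\theta\downarrow0$, and finally $m\to\infty$. □

The condition of order one cannot be omitted. For $r(X)=-\|(X-\mu_X)_+\|_2$ the functional $\mu-r$ is monotone, and no exchange of order two increases $r$. Yet this model prefers every nonconstant outcome to its mean.

In (b) and (c), the coefficient $\alpha$ and the degree enter separate conditions. This has the following consequence.

**Corollary 1.** *Let a risk term $r$ on $\mathcal L_\infty$ be $\alpha_0$-consistent with degree $k+1$ for some $\alpha_0>0$. Then it is $\alpha$-consistent with this degree for exactly those $\alpha>0$ for which $\mu-\alpha r$ is monotone. If $r$ is continuous on $\mathcal L_p$, $k\le p<\infty$, these are the coefficients satisfying*

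$$\alpha\,\sup_n\ \operatorname*{ess\,sup}_{x\in\mathbb R^n}\ n\,\partial_1r_n(x)\le1 .$$

*Proof.* The first assertion follows from (b). The functions $r_n$ are Lipschitz and symmetric, so the displayed inequality says that every $U_n$ is nondecreasing. Dyadic conditional expectations preserve the relation $X\ge Y$, and continuity carries monotonicity over to $U$. □

Condition (b) also covers functionals without shift invariance, such as models with fixed targets.

**Corollary 2.** *Let $\Phi:\mathcal L_\infty\to\mathbb R$ depend only on the distribution, and suppose that $\Phi(X+\theta)\to\Phi(X)$ as $\theta\downarrow0$, for every $X$. Then $\Phi$ preserves $\succeq_{(k+1)}$ if and only if it is monotone and no exchange of order $1$ or $k$ decreases it.*

*Proof.* Necessity follows from Proposition 3. For sufficiency, let $X\succeq_{(k+1)}Y$ and put $U(Z)=\sup\{c:\Phi(Z-c)\ge\Phi(Y)\}$. Then $U(Y)\ge0$. By monotonicity, $U$ is either identically $+\infty$ or finite everywhere. In the second case $r=\mu-U$ is a risk term satisfying (b) with $\alpha=1$, because exchanges commute with shifts. In both cases $U(X)\ge0$, so $\Phi(X+\theta)\ge\Phi(Y)$ for every $\theta>0$. Let $\theta\downarrow0$. □

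## 4. Mean–semideviation models

We first apply the criterion to semideviations with a general penalty. Let $\varphi:\mathbb R\to[0,\infty)$ be convex, zero on $(-\infty,0]$ and continuously differentiable on $(0,\infty)$, with $\varphi(1)=1$. Define

$$r(X)=\inf\big\{s>0:\ \mathbb E\varphi\big((\mu_X-X)/s\big)\le1\big\}.\tag{11}$$

**Corollary 3.** *The risk term* (11) *is $\alpha$-consistent with degree $k+1$ on $\mathcal L_\infty$ if and only if $\alpha\le1$ and all $k$th divided differences of $\varphi'$ at nonzero nodes are nonnegative.*

*Proof.* Formula (11) is the Luxemburg norm of $(\mu_X-X)_+$. This norm is monotone and equals one at the constant $1$. If $X\ge Y$, then $(\mu_X-X)_+\le(\mu_Y-Y)_++\mu_X-\mu_Y$, so $U$ is monotone for $\alpha\le1$. It is not monotone for $\alpha>1$, because $r(\mathbb 1_A)/\mathbb P(A)\to1$ as $\mathbb P(A)\to0$.

Suppose that no coordinate of $x$ equals its mean, and put $z_i=(\mu_x-x_i)/r_n(x)$. Implicit differentiation of $\sum_l\varphi(z_l)=n$ gives

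$$\partial_ir_n(x)=\frac{\frac1n\sum_l\varphi'(z_l)-\varphi'(z_i)}{\sum_lz_l\varphi'(z_l)},$$

where the denominator is at least $n$ by convexity. Hence $\Delta_I(x;\nabla r_n(x))$ is a negative multiple of the divided difference of $\varphi'$ at $z_i$, $i\in I$. Thus (D$_1$) always holds, and the stated condition implies (D$_k$).

Conversely, take distinct nonzero $z_1,\dots,z_{k+1}$. For large $n$ choose $z_{k+2}>0$ with $\sum_{i\le k+2}\varphi(z_i)=n$. Since $z_{k+2}\to\infty$ with $n$, we can choose the remaining coordinates negative so that $\sum_iz_i=0$. The vector $x=-z$ then has mean zero and $r_n(x)=1$. The gradient is continuous near $x$, so (D$_k$) gives the required sign at these nodes. Theorem 1 completes the proof. □

Taking $\varphi(z)=z_+^k$ and using the last assertion of Theorem 1, we recover (2). The converse of (2) rests on a reduction to two-point distributions.

**Lemma 3.** *For every nonconstant $Y\in\mathcal L_k$ there is a two-point random variable $B\succeq_{(k+1)}Y$ with $\mu_B=\mu_Y$ and $\bar\delta_B^{(k)}=\bar\delta_Y^{(k)}$.*

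*Proof.* We may assume that $\mu_Y=0$. Put

$$m_j=\mathbb E\{(-Y)^j\mathbb 1_{Y<0}\},\qquad a=m_k/m_{k-1},\qquad\rho=m_k/a^k .$$

By the Cauchy–Schwarz inequality the ratios $m_j/m_{j-1}$ are nondecreasing. Therefore

$$\rho a^j\le m_j\quad\text{for }j=0,\dots,k,\tag{12}$$

with equality for $j=k-1$ and $j=k$. In particular, $0<\rho\le m_0<1$. Let $B$ equal $-a$ with probability $\rho$ and $\rho a/(1-\rho)$ otherwise. It has the required mean and semideviation.

For $\eta\le0$ we use a supporting line of $G_Y$, as in [14, Sect. 4]. Hölder's inequality gives

$$G_Y(\eta)\,m_k^{(k-1)/k}\ge\mathbb E\{(\eta-Y)(-Y)^{k-1}\mathbb 1_{Y<0}\}=m_{k-1}(\eta+a).$$

Hence $G_Y(\eta)\ge\rho^{1/k}(\eta+a)_+=G_B(\eta)$.

For $\eta\ge0$, (12) gives

$$F_B^{(2)}(\eta)=\max\{\rho(\eta+a),\eta\}\le\max\{m_0\eta+m_1,\eta\}\le F_Y^{(2)}(\eta).$$

It also gives $F_B^{(j+1)}(0)\le F_Y^{(j+1)}(0)$ for $1\le j\le k$. Integrating $k-1$ times from zero, we obtain $F_B^{(k+1)}(\eta)\le F_Y^{(k+1)}(\eta)$. □

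Let $S$ take the values $\pm1$ with equal probabilities. We call a risk term *nontrivial* if it does not vanish identically on $\mathcal L_\infty$.

**Theorem 2.** *Let $r$ be a nontrivial, positively homogeneous risk term on $\mathcal L_p$, $k\le p\le\infty$, which is $\alpha$-consistent with degree $k+1$. Then $0<\alpha r(S)\le1$ and*

$$c:=\inf_{Y\ \mathrm{nonconstant}}\frac{r(Y)}{\bar\delta_Y^{(k)}}=\inf_{B\ \text{two-point}}\frac{r(B)}{\bar\delta_B^{(k)}}\ \ge\ \frac{\alpha\,r(S)^2}{8k}.\tag{13}$$

*If $p=k$, there is also $C<\infty$ such that*

$$c\,\bar\delta_X^{(k)}\le r(X)\le C\,\bar\delta_X^{(k)}\quad\text{for all }X\in\mathcal L_k .$$

*Proof.* If $\mu_X=0$ and $|X|\le M$, then $0\succeq_{(2)}X\succeq_{(2)}MS$, so $0\le r(X)\le Mr(S)$. Thus $b=\alpha r(S)$ is positive, and $S\ge-1$ gives $b\le1$. The two infima agree because the variable $B$ of Lemma 3 satisfies $r(B)\le r(Y)$.

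To estimate them, note that $(1+y)_+\le e^y$. For $z\ge2k$ it follows that

$$G_S(z)\le z\big(\cosh(k/z)\big)^{1/k}\le z\,e^{k/(2z^2)}\le z+k/z.\tag{14}$$

Let $\mu_Y=0$ and $\bar\delta_Y^{(k)}=G_Y(0)=1$. Put $s=b/(4k)$ and $X=s(S+b/2)$. We check that $G_X\le G_Y$ on three intervals.

If $\eta\ge1-s$, then $z=\eta/s-b/2\ge4k/b-3/2\ge2k/b$. By (14) and (4),

$$G_X(\eta)=sG_S(z)\le s(z+b/2)=\eta\le G_Y(\eta).$$

If $-s\le\eta\le1-s$, then $G_X(\eta)\le G_X(1-s)\le1-s\le G_Y(-s)\le G_Y(\eta)$. If $\eta\le-s$, then $G_X(\eta)=0$.

Consistency now gives $-\alpha r(Y)\le U(X)=-sb/2=-b^2/(8k)$, which proves (13).

Finally, let $p=k$. The functional $N(W)=-U(-|W|)$ is finite, positively homogeneous and nondecreasing in $|W|$. It is bounded on the unit sphere of $\mathcal L_k$. Indeed, if $\|W_j\|_k=1$ and $N(W_j)\ge4^j$, then $W=\sum_j2^{-j}|W_j|\in\mathcal L_k$ would satisfy $N(W)\ge2^j$ for all $j$. The upper bound follows from

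$$\alpha r(X)=-U(X-\mu_X)\le N\big((\mu_X-X)_+\big).\qquad\square$$

**Corollary 4.** *Let $1\le p<k$, and let $r$ be a nontrivial, positively homogeneous risk term on $\mathcal L_p$. Suppose that $\mu-\lambda r$ is monotone on $\mathcal L_p$ for some $\lambda>0$. Then $r$ is not $\alpha$-consistent with degree $k+1$ for any $\alpha>0$, even on $\mathcal L_\infty$.*

*Proof.* The last paragraph of the preceding proof uses only monotonicity and homogeneity. In $\mathcal L_p$ it gives $r\le C\bar\delta^{(p)}$. Consistency would give $r\ge c\bar\delta^{(k)}$ on $\mathcal L_\infty$ with $c>0$. But for $X=-\mathbb 1_A$ the ratio $\bar\delta_X^{(p)}/\bar\delta_X^{(k)}=\mathbb P(A)^{1/p-1/k}$ tends to zero with $\mathbb P(A)$. □

Thus semideviations of order less than $k$ fail at degree $k+1$ for every positive trade-off. The case $p=1$ gives a common reason why tail means and the Gini mean difference fail at degree three; for rank-dependent models that failure is known [17].

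## 5. Convex mean–risk models

On $\mathcal L_\infty$ there are consistent risk terms not comparable from above with $\bar\delta^{(k)}$. We now describe the convex, positively homogeneous ones up to constant factors. For $0<t\le1$ define

$$\bar\delta_X^{(k)}(t)=\min_{\eta\le\mu_X}\big\{\mu_X-\eta+G_X(\eta)/t\big\},$$

and put $\bar\delta_X^{(k)}(0)=\mu_X-\operatorname{ess\,inf}X$. At $t=1$ this is the semideviation. Without the constraint $\eta\le\mu_X$ it is the deviation associated with Krokhmal's risk measure [9]. For a nonempty set $\mathcal M$ of nonnegative measures on $[0,1]$ of mass at most one, let

$$r^{\mathcal M}(X)=\sup_{\nu\in\mathcal M}\int\bar\delta_X^{(k)}(t)\,\nu(dt).$$

We shall use the $K$-functional of the pair $(\mathcal L_k,\mathcal L_\infty)$. With $e_W(s)=\|(|W|-s)_+\|_k$, it is

$$K(t,W)=\inf_{W=W_0+W_1}\big\{\|W_0\|_k+t\|W_1\|_\infty\big\}=\min_{s\ge0}\{e_W(s)+ts\}.$$

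It equals $\|W\|_k$ for $t\ge1$. By convex duality, $e_W(s)=\sup_{t>0}\{K(t,W)-ts\}$.

For bounded $W$, the function $\psi_W(t)=K(t,W)/t$ extends continuously to $[0,1]$ with $\psi_W(0)=\|W\|_\infty$. For each $t\in[0,1]$ it is a monotone norm of $W$, equal to one at $W=1$. Also, $\bar\delta_X^{(k)}(t)=\psi_{(\mu_X-X)_+}(t)$.

The $K$-divisibility theorem of Brudnyi and Krugljak [3] provides an absolute constant $\gamma$ with the following property. If $K(t,W)\le\sum_{i=1}^mK(t,V_i)$ for all $t>0$, then $W=\sum_{i=1}^mW_i$ with $K(t,W_i)\le\gamma K(t,V_i)$ for all $t>0$. We use it in the manner of their description of $K$-monotone norms.

**Theorem 3.** *Every $r^{\mathcal M}$ is convex, positively homogeneous and $1$-consistent with degree $k+1$ on $\mathcal L_\infty$. Conversely, let $r$ be a nontrivial, convex, positively homogeneous risk term on $\mathcal L_\infty$ which is $\alpha$-consistent with degree $k+1$. Put $\kappa=(\alpha r(S))^2/(8k)$. Then there is a set $\mathcal M$ such that*

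$$\frac\kappa2\,r^{\mathcal M}\le\alpha r\le\frac{2\gamma}\kappa\,r^{\mathcal M}.$$

*Proof.* Convexity and homogeneity of $r^{\mathcal M}$ follow from the norm properties of $\psi_W(t)$. The quantity

$$\mu_X-\bar\delta_X^{(k)}(t)=\max_{\eta\le\mu_X}\{\eta-G_X(\eta)/t\}$$

preserves $\succeq_{(k+1)}$, and so does its limit at $t=0$. Mixtures with the mean and infima retain this property. This proves the first assertion.

For the converse, $N(W)=-U(-|W|)=\mathbb E|W|+\alpha r(-|W|)$ is a monotone norm with $N(1)=1$. Theorem 2 gives $\alpha r\ge\kappa\bar\delta^{(k)}$ and $\kappa\le1$, so

$$N(W)\ge\mathbb E|W|+\kappa\,\|(|W|-\mathbb E|W|)_+\|_k\ge\kappa\|W\|_k.\tag{15}$$

Let $\mu_X=0$ and $Z=\min(X,0)+\bar\delta_X^{(1)}$, which also has mean zero. For $\eta\le\bar\delta_X^{(1)}$ we have $(\eta-Z)_+\le(\eta-X)_+$. For larger $\eta$ we have $\mathbb E(\eta-Z)_+=\eta\le\mathbb E(\eta-X)_+$. Hence $Z\succeq_{(2)}X$ and $r(Z)\le r(X)$. Consequently, for every bounded $X$,

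$$\alpha r(X)\le N\big((\mu_X-X)_+\big)\le\bar\delta_X^{(1)}+\alpha r(X)\le\frac2\kappa\,\alpha r(X).\tag{16}$$

Next suppose that $K(\cdot,W)\le K(\cdot,V)$ with $V$ bounded. Then $e_W\le e_V$, so $W$ is bounded and $\|W\|_k\le\|V\|_k$. We claim that $-|W|\succeq_{(k+1)}-|V|-\|V\|_k$. At $\eta\le0$ the required inequality follows from $e_W\le e_V$. At $\eta>0$ it follows from $\|\,|W|+\eta\|_k\le\|V\|_k+\eta$. By consistency and (15),

$$N(W)\le N(V)+\|V\|_k\le\frac2\kappa N(V).\tag{17}$$

For $h\in C[0,1]$ define

$$\Psi(h)=\inf\Big\{\sum_iN(V_i):\ h\le\sum_i\psi_{V_i}\Big\},$$

where the infimum is over finite families in $\mathcal L_\infty$. The $K$-divisibility theorem, (17) and the triangle inequality give

$$\Psi(\psi_W)\le N(W)\le\frac{2\gamma}\kappa\,\Psi(\psi_W).\tag{18}$$

The functional $\Psi$ is sublinear, and $0\le\Psi(h)\le\max h_+$. By the Hahn–Banach and Riesz theorems, $\Psi(h)=\max_{\nu\in\mathcal M}\int h\,d\nu$ for a set $\mathcal M$ of nonnegative measures of mass at most one. For $W=(\mu_X-X)_+$ we have $\Psi(\psi_W)=r^{\mathcal M}(X)$. Combining (16) and (18) completes the proof. □

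## 6. Stochastic efficiency in a set

An element of a feasible set $Q$ is *efficient* for degree $k+1$ if no element of $Q$ strictly dominates it. It is shown in [14, Theorem 3] that a unique maximizer of $\mu-\lambda\bar\delta^{(k)}$, $0<\lambda\le1$, is efficient. Theorem 1 identifies all risk terms with this property on bounded outcomes.

**Corollary 5.** *Let $r$ be a risk term on $\mathcal L_\infty$ and $\alpha>0$. Condition* (c) *of Theorem 1 holds if and only if, in every set $Q\subset\mathcal L_\infty$, a unique maximizer of $\mu-\alpha r$ is efficient for degree $k+1$.*

*Proof.* Under (c), any feasible variable that dominates a maximizer is itself a maximizer. If (c) fails, there are $X\succeq_{(k+1)}Y$ with $U(X)<U(Y)$. Their distributions differ, so the dominance is strict. Yet $Y$ is the unique maximizer in $\{X,Y\}$. □

## 7. Conclusions

For law-invariant, shift-invariant risk terms and bounded outcomes, consistency with degree $k+1$ splits into two requirements. Monotonicity determines the admissible trade-offs. The inequalities (D$_1$) and (D$_k$), which involve only $2$ and $k+1$ partial derivatives at a time, determine the admissible degrees. The same holds on $\mathcal L_p$, $k\le p<\infty$, for continuous risk terms.

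Among nontrivial, positively homogeneous consistent risk terms, the $k$th semideviation is the smallest up to a constant factor. On $\mathcal L_k$ it is the only one up to constant factors.
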